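# A SHORT PROOF THAT THE GARCIA–GOULD SCALAR LABELING FOLLOWS THE HOMOTOPY PATH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Garcia and Gould gave a scalar labeling and a pivoting method whose paths, as the mesh tends to zero, accumulate only on the zero set of the homotopy $tf(x)+(1-t)x$. We give a short proof in their setting: $f$ is continuous, no component of $f(0)$ vanishes, the triangulation has a prescribed form at the origin, and no other point of the homotopy path lies on two coordinate hyperplanes. One inequality yields both of their limit theorems, and one counting argument replaces their four lemmas on boundary pivoting.

## 1. INTRODUCTION

Simplicial methods for solving $f(x)=0$, $f\colon R^n\to R^n$, attach either an integer or a vector to each vertex. Integer (scalar) labels were used for computation by Scarf [10]. Vector labels underlie the methods of Eaves [3] and Merrill [9], which add a dimension and pivot in a linear system. Charnes, Garcia and Lemke [1] showed that the vector path approaches the *homotopy path*

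$$Z=\{x:\ tf(x)+(1-t)x=0\text{ for some }t\in[0,1]\}=\{0\}\cup\{x:\ f(x)=\lambda x\text{ for some }\lambda\le 0\}.$$

Garcia and Gould [4] proved that $Z$ can also be followed in $R^n$ itself, with scalar labels. Their method pivots in the usual way inside an orthant and by special rules on its boundary. They treated scalar labelings further in [5] and [6]. Of these two papers I have seen only the abstracts. The comparisons below are with [4], which contains the only proof known to me.

This paper reproves the result of [4], for the same labeling and the same path, with two simplifications.

First, the labels compare ratios $f_i(x)/x_i$ that may be infinite, and the limit argument in [4] treats zero and nonzero coordinates separately. We clear denominators before taking limits (Lemma 1). Both limit theorems then follow by interchanging two indices.

Second, Lemmas 2–5 of [4] count the exits from a boundary simplex by cases. We observe that every exit, whether it leads along the boundary or into an orthant, corresponds to a vertex whose deletion leaves a full set of colors. The usual count for a repeated label then gives two exits (Lemma 3).

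The labeling, the starting simplex and the jointly complete simplices are due to Garcia and Gould. So are the computation of labels near the origin and the observation that opens the proof of Lemma 3, both of which are proved again here. The argument by rooms and doors goes back to Lemke and Howson [8] and Cohen [2]. Passing from labels to closed conditions is the device of Knaster, Kuratowski and Mazurkiewicz [7].

## 2. THE LABELING AND THE PATH

Throughout, $n\ge2$, $f$ is continuous, and $f_i(0)\ne0$ for all $i$. (For $n=1$ the starting simplex of [4] collapses to a point.) Triangulations are locally finite, and each simplex lies in a closed orthant. We identify a simplex with its vertex set. Simplices *converge to* $x$ if all their vertices do.

Let $E=\{x: s_jx_j\ge0\text{ for all }j\}$ be an orthant, where $s_j=\pm1$. For $x\in E$ put

$$r_j(x)=\begin{cases} f_j(x)/x_j & \text{if } x_j\ne0,\\ s_j\cdot\infty & \text{if } x_j=0,\ f_j(x)\ge0,\\ -s_j\cdot\infty & \text{if } x_j=0,\ f_j(x)<0.\end{cases}$$

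The labeling of [4] is

$$\ell_E(x)=\begin{cases} n+1 & \text{if } x_jf_j(x)\ge0\text{ for all }j,\\ \text{the first index minimizing } r_j(x) & \text{otherwise.}\end{cases}\tag{1}$$

Whether a point has label $n+1$ does not depend on $E$.

**Lemma 1.** If $\ell_E(x)=i\le n$, then for every $j$

$$s_if_i(x)\le0\qquad\text{and}\qquad s_if_i(x)\,|x_j|\le s_jf_j(x)\,|x_i|.\tag{2}$$

**Proof.** By definition $r_j(x)$ is the slope of the plane vector $(|x_j|,\,s_jf_j(x))$. That is, this vector equals $\rho_j(\cos\theta_j,\sin\theta_j)$, with $\rho_j\ge0$ and $\theta_j=\arctan r_j(x)\in[-\pi/2,\pi/2]$. By (1), $\theta_i<0$ and $\theta_i\le\theta_j$. Hence $\rho_i\sin\theta_i\le0$ and $\rho_i\rho_j\sin(\theta_j-\theta_i)\ge0$, which is (2). #

A simplex in $E$ is *$k$-complete for $E$* if $\ell_E$ takes all the values $1,\dots,k$ on it. A *wall* is the common facet of two orthants $E^+$ and $E^-$, called its *sides*. A simplex in a wall on $x_i=0$ is *jointly $n$-complete* (jnc) if the label $i$ occurs on it for both sides, and each of the other labels in $\{1,\dots,n\}$ occurs for at least one side.

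The *rooms* are the $n$-simplices, together with the $(n-1)$-simplices that lie in walls. Their *doors* are as follows.

- An $n$-simplex in $E$ has a door $(\tau,E)$ for each facet $\tau$ that is $n$-complete for $E$.
- A wall room $\tau$ has a door $(\tau,E)$ for each side $E$ for which it is $n$-complete. Each jnc facet of $\tau$ is also a door.

Let $E^0$ be the orthant with signs $s^0_j=-\operatorname{sgn}f_j(0)$. For a grid size $\varepsilon>0$, let $v^i$ be the vector $\varepsilon s^0$ with its $i$th coordinate replaced by zero. Put $\tau_0=\{v^1,\dots,v^n\}$ and $\sigma_0=\{0\}\cup\tau_0$.

The *path* begins by leaving $\sigma_0$ through $(\tau_0,E^0)$. It stops on entering a room with a vertex labeled $n+1$, or a wall room with a vertex that has two zero coordinates. It leaves any other room by the door through which it did not enter.

We use two assumptions. The first is the nondegeneracy assumption of [4]. The second is all we need of the triangulation used there (see the Note in Section 3).

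**(N)** No nonzero point of $Z$ has two zero coordinates.

**(T)** The triangulation contains $\sigma_0$, and all neighbors of the origin in $E^0$ lie on $\partial E^0$. The only $(n-1)$-simplex with vertices in $\partial E^0\setminus\{0\}$ that meets every coordinate hyperplane is $\tau_0$.

**Main Theorem** (Garcia and Gould). Assume (N), and take a sequence of triangulations satisfying (T) whose mesh tends to zero.

(a) For small mesh, $\sigma_0$ is the only $(n+1)$-complete simplex in a fixed neighborhood of the origin, and the path is uniquely determined and visits no room twice. It therefore stops or is unbounded.

(b) If, along a subsequence, rooms of the paths converge to $x$, then $x\in Z$.

(c) If the rooms in (b) are those in which the paths stop, then $f(x)=0$, and all but finitely many of them carry the label $n+1$. If moreover $x$ is interior to an orthant, all but finitely many are $(n+1)$-complete $n$-simplices.

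The proof is completed in Section 5.

## 3. THE START OF THE PATH

Fix a ball $U$ about the origin on which no $f_j$ vanishes.

**Lemma 2.** Assume (T) and $\sigma_0\subset U$. Then $\sigma_0$ is $(n+1)$-complete. No other room in $U$ that has a door lies in a wall or carries the label $n+1$.

**Proof.** By (2), a label $i\le n$ in $U$ forces $s_i=s_i^0$. So every door in $U$ has the form $(\tau,E^0)$. In $E^0\cap U$ all the $r_j(x)$ are negative, and $r_j(x)=-\infty$ exactly when $x_j=0$. Thus only the origin has label $n+1$, and any other boundary point is labeled by its first zero coordinate. In particular $v^i$ has label $i$, so $\sigma_0$ is $(n+1)$-complete.

Let $(\tau,E^0)$ be a door of a room in $U$ that lies in a wall or has the origin as a vertex. The vertices of $\tau$ lie in $\partial E^0\setminus\{0\}$, by (T) in the second case. The one labeled $j$ therefore lies on $x_j=0$, and (T) gives $\tau=\tau_0$. Since $\tau_0$ lies in no wall, the room is $\sigma_0$. #

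Note: The triangulation in [4] is indicated by a figure and by a property stated in the proof of its Lemma 1. For a subdivision of the cubical grid without new vertices, that property reads as follows. Let $Q$ be the cube with opposite corners $0$ and $\varepsilon s^0$. Each $n$-simplex of $Q$ at the origin, other than $\sigma_0$, has its opposite facet in an outer face $|x_i|=\varepsilon$ and avoids $\varepsilon s^0$.

This implies (T). The simplices at the origin fill all of $Q$ except the simplex $\tau_0\cup\{\varepsilon s^0\}$. An $(n-1)$-simplex as in (T) lies in $Q$ and avoids both corners, so it is $\tau_0$ or lies in an outer face. An outer face misses a coordinate hyperplane.

## 4. THE PATH IN AN ORTHANT

An $n$-simplex with a door has the labels $1,\dots,n$ and one more. If the extra label is $n+1$, there is just one door. Otherwise one label is repeated, and there are exactly two.

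**Theorem 1.** If simplices that are $n$-complete for $E$ converge to $x$, then $x\in Z$.

**Proof.** The inequalities (2) pass to the limit, so they hold at $x$ for all $i$ and $j$. Interchanging $i$ and $j$ gives $f_i(x)x_j=f_j(x)x_i$. If $x\ne0$, choose $j$ with $x_j\ne0$. Then $f(x)=\lambda x$ with $\lambda=s_jf_j(x)/|x_j|\le0$. #

Note: This contains Theorem 1 of [4]. Its conclusion $f(x)=\lambda x$ must be read for $x\neq0$, because $f(0)\ne0$.

## 5. THE PATH IN A WALL

**Lemma 3.** Let $\tau$ be a wall room on $x_i=0$, no vertex of which has label $n+1$ or a second zero coordinate. If $\tau$ has a door, it has exactly two.

**Proof.** At a vertex of $\tau$, the ratio $r_i$ is $-\infty$ on one side and $+\infty$ on the other, while the remaining ratios are finite. So the vertex has label $i$ on exactly one side, which we call *its side*. Its other label, one of the $n-1$ indices different from $i$, we call its *color*. Since $\tau$ has a door, both sides occur among its vertices.

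Each door singles out a vertex $z$ such that $\tau-z$ has all $n-1$ colors. For a jnc facet, $z$ is the omitted vertex. For a door $(\tau,E)$, it is the vertex with $\ell_E(z)=i$.

Conversely, each such $z$ comes from exactly one door. If both sides occur in $\tau-z$, that door is the jnc facet $\tau-z$. If not, $z$ is alone on its side $E$, and that door is $(\tau,E)$.

Among $n$ vertices carrying all $n-1$ colors there are exactly two such $z$, namely the two of the same color. #

Note: In the situation of Lemma 3, which is the one considered in [4], jnc means that all colors and both sides occur. This agrees with Definition 1 of [4].

**Theorem 2.** If jnc simplices converge to $x$, then $f(x)=\lambda x$ for some $\lambda\le0$.

**Proof.** Pass to a subsequence lying in one wall, on $x_i=0$. The label $i$ occurs for both values of $s_i$, so (2) gives $f_i(x)=0$. In particular $x\ne0$. The inequalities (2) that involve the index $i$ now read $0\le0$ at $x$. The others are the same for both sides, and they hold at $x$ in the limit. Conclude as in Theorem 1. #

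Neither Theorem 1 nor Theorem 2 uses (N) or (T).

**Proof of the Main Theorem.** (a) Each door used by the path belongs to exactly two rooms. A door $(\tau,E)$ joins two $n$-simplices of $E$, unless $\tau$ lies in a wall, in which case it joins one such simplex to the room $\tau$. A jnc facet of a room as in Lemma 3 lies in the relative interior of the wall, and so joins two wall rooms.

By Lemma 2, $\sigma_0$ is the only $(n+1)$-complete simplex in $U$, and it has one door. Every later room at which the path does not stop has two doors, by Section 4 and Lemma 3. A walk that starts at a node of degree one and passes through nodes of degree two, without turning back, never repeats a node. A bounded set contains only finitely many rooms, so the path stops or is unbounded.

(b) Every room of the path has a door, and there are finitely many orthants. Apply Theorem 1 or Theorem 2 to a subsequence of these doors.

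(c) By Lemma 2 the final rooms are not contained in $U$, so $x\ne0$. By (b), $f(x)=\lambda x$ with $\lambda\le0$. By (N), $x$ has at most one zero coordinate, and eventually the same is true of all vertices of the final rooms. These rooms must then carry the label $n+1$. In the limit $\lambda x_j^2=x_jf_j(x)\ge0$ for all $j$, so $\lambda=0$. If $x$ is interior to an orthant, the final rooms are eventually $n$-simplices with a door and the label $n+1$, and so are $(n+1)$-complete. #

The boundary rules 1 and 2a–c of [4] each leave a room by a door other than the entrance. By Lemma 3 they generate the path studied here. They can be condensed into a single rule:

> On entering a wall room $\tau$, take the vertex just added, or the vertex labeled $i$ in the orthant just left. Let $z$ be the other vertex of the same color. If both sides occur in $\tau-z$, pivot $z$ out within the wall. Otherwise move from $\tau$ into the orthant on the side of $z$.

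## 6. AN ILLUSTRATION

Take $n=3$ and a wall on $x_3=0$. Write each vertex as its color, with its side as a superscript. Suppose the path crosses the jnc edge $\{1^+,2^-\}$ into a triangle where it does not stop. There are four possibilities.

| New vertex | $z$ | $\tau-z$ | Next move |
|---|---|---|---|
| $1^+$ | the old $1^+$ | $\{1^+,2^-\}$ | along the wall |
| $2^-$ | the old $2^-$ | $\{1^+,2^-\}$ | along the wall |
| $1^-$ | $1^+$ | $\{1^-,2^-\}$ | into $E^+$ |
| $2^+$ | $2^-$ | $\{1^+,2^+\}$ | into $E^-$ |

The side of a vertex records whether $f_3$ is negative there. The path thus performs ordinary complementary pivoting on the colors for as long as $f_3$ changes sign on the edge to be crossed, and then leaves the wall. For $n=2$ the set $\tau-z$ is a single vertex, so the path crosses the wall at once.
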